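# Dimension-Free Decision Calibration in Total Variation, with Application to Network-Assisted Channel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In calibrated learning, each user best responds to a forecast of the joint action of the others. With $K$ users and $M$ channels, the forecast has $D=M^{K-1}$ possible outcomes. We study decision calibration in total variation: on the rounds in which the user takes a given action, the average forecast must match the distribution of the outcomes. Known methods need a number of rounds at least linear in $D$. We show that the dependence on $D$ can be removed entirely. For known rewards, $\tilde O(M^2/\epsilon^3)$ rounds suffice against an adaptive adversary. For unknown $b$-bit rewards, $\mathrm{poly}(M,b,1/\epsilon)$ rounds suffice, even though the forecaster sees only actions and outcomes. For an arbitrary unknown decision rule, $(M/\epsilon)^{O(M)}$ rounds suffice. In contrast, no dimension-free polynomial bound is possible if one forecast is shared by many users. As an application, calibrated learning with bandit feedback reaches an approximate correlated equilibrium in a number of rounds polylogarithmic in $K$.

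## I. Introduction

### A. Related Works

Maghsudi and Stańczak [1] consider device-to-device users that choose among $M$ channels. The base station (BS) observes their choices but not their channel qualities. Each user estimates its rewards and best responds to a calibrated forecast of the other users' choices. By a theorem of Foster and Vohra [2], best responses to calibrated forecasts approach the set of correlated equilibria. The attraction of this design is that the forecaster needs no reward information. Its weakness is the rate: the forecaster of [3] needs about $\epsilon^{-(D+1)}$ rounds, which is doubly exponential in $K$.

Full calibration cannot be made fast. After [4] and [5], Fishelson and Mohri [6] reduced the number of rounds to $D^{O(1/\epsilon)}$. The order of this exponent is optimal in high dimension; see Tang [7], who attributes the simplex case to Zou.

Decision calibration [8]–[10] groups the rounds by the user's action instead of by the forecast. For known rewards, Noarov et al. [10] make the conditional bias small in each coordinate. Passing to total variation costs a power of $D$. For example, Blackwell approachability gives Euclidean bias $O(\sqrt T)$ in $\mathbb R^{MD}$, and hence a bound of $O(MD/\epsilon^2)$ rounds. One can avoid $D$ by forecasting only the $M$ rewards, but this controls no other statistic of the outcome.

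For unknown rewards, Roth and Shi [11] and Rivkin et al. [12] serve all users at once, with bounds polynomial in the dimension. The dimension-free results of [13] concern batch data and losses of bounded Hilbert norm. The moderator of [14] learns from the players' responses, with regret proportional to the size of the game's description.

### B. Our Contribution

To our knowledge, the following are the first bounds for decision calibration in total variation that do not depend on the number of outcomes.

- For known rewards, $\tilde O(M^2/\epsilon^3)$ rounds suffice, even for the realized forecasts (Theorem 1).
- For unknown $b$-bit rewards, $\tilde O(M^7b^2/\epsilon^6)$ rounds suffice. No margin or genericity assumption is needed (Theorem 2).
- For any unknown decision rule, possibly randomized and discontinuous, $(M/\epsilon)^{O(M)}$ rounds suffice (Theorem 3).
- Dimension-free polynomial bounds are impossible for a forecast shared by many users, for a forecaster with no information about its user, and for general randomized rules (Theorem 4).
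- In the bandit model of [1], best responses to our forecasts reach an $\epsilon$-correlated equilibrium in $\mathrm{poly}(M,1/\epsilon,\log K)$ rounds (Theorem 5).

Several tools are borrowed. Theorem 1 uses universal portfolios [15], the volume argument of [16], and the stationary distributions of [17]. Portfolios were used to control divergences from moment-constrained sets in [18]. Theorem 2 learns boundaries by binary search, as in [19], and nests two regret minimizers in a way related to [20]. The fixed point in Theorem 3 is modeled on [21]. Theorem 4 rests on the harmonic kernel behind triangular truncation [22], which also underlies [6] and [7].

### C. Paper Structure

Section II states the problem. Section III presents the forecasters and the lower bound. Section IV treats the bandit game, and Section V concludes. Proofs are collected in Section VI.

## II. System Model and Problem Formulation

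### A. System Model

There are $K$ users and $M\ge2$ channels, which we also call actions. In each round all users choose simultaneously. If user $k$ chooses $m$ and the others choose the profile $d$, it receives a reward in $[0,1]$ with conditional mean $f_{m,k}(d)$. Users know nothing about these means in advance and observe only their own rewards. The BS observes all choices and no rewards.

A distribution over joint actions is an *$\epsilon$-correlated equilibrium* if no user gains more than $\epsilon$ in expectation by applying a map $\phi:[M]\to[M]$ to its action.

### B. Forecasting Model

Fix one user and drop the index $k$. Let $\mathfrak D$ be any set of $D$ outcomes, and let the horizon $T\ge2$ be known. A *forecast* is a distribution on $\mathfrak D$. Round $t$ proceeds as follows.

1. The forecaster selects a finitely supported distribution over forecasts.
2. Nature, knowing this distribution and the past, selects $d_t\in\mathfrak D$.
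3. The forecast $P_t$ is drawn, and the user responds with an action $m_t$.
4. The forecaster observes $m_t$ and $d_t$.

A *best-responding* user takes the least $m$ maximizing $\langle f_m,P_t\rangle$, where $f_m:\mathfrak D\to[0,1]$. Its rewards have *$b$ bits* if they are multiples of $2^{-b}$.

Throughout, $\|\cdot\|$ and $\operatorname{dist}$ refer to the $\ell_1$ norm, $\delta_d$ is the point mass at $d$, and $\epsilon\le1/2$. The letter $C$ denotes sufficiently large absolute constants.

### C. Problem Formulation

Let $\mathbb E_t$ denote expectation over $(P_t,m_t)$, given the past and $d_t$.

**Definition 1.** The decision calibration error in total variation is

$$\mathrm{Cal}_T=\sum_{m=1}^M\Big\|\sum_{t=1}^T\mathbb E_t\big[\mathbb I_{\{m_t=m\}}(P_t-\delta_{d_t})\big]\Big\|.$$

The *realized* error $\widehat{\mathrm{Cal}}_T$ is the same expression without $\mathbb E_t$.

Averaging over the current draw is the convention of [5]–[7] and [11]. A small error means that, conditionally on the action, every bounded statistic of the outcome is forecast with little bias. Examples are throughput, outage and the load of each channel.

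**Lemma 1.** If every action taken is within $\alpha$ of optimal under its forecast, then for all $\phi:[M]\to[M]$,

$$\sum_t\mathbb E_t\big[f_{\phi(m_t)}(d_t)-f_{m_t}(d_t)\big]\le\mathrm{Cal}_T+\alpha T.$$

*Proof.* Replacing $\delta_{d_t}$ by $P_t$ changes the sum by at most $\mathrm{Cal}_T$. Each resulting term is at most $\alpha$. ∎

**Remark 1.** Theorem 3 of [1] claims vanishing regret against the best channel of each individual round. This is unattainable in general. Take two identical channels and three users on a cycle, each disturbed only by its predecessor. In every profile, some user shares its predecessor's channel and would gain a fixed amount by moving. The gap is in Lemma 2 of [1], which treats a calibrated forecast as an accurate one. We therefore use the benchmark of Lemma 1.

## III. Construction of Calibrated Forecasters

Good estimation does not solve the problem. If outcomes are independent and uniform and $T\ll D$, forecasting the true distribution has error close to $2T$.

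Our forecasters instead return the outcomes observed under action $m$ in later forecasts that again induce $m$. For this, those outcomes must be close in $\ell_1$ to a belief that supports $m$. Small regret does not ensure this, since an action can trail by a tiny margin while being far from every such belief. The following lemma identifies the quantity to control.

**Lemma 2.** Let $\tau$ map a finite set to $\mathbb R^r$, and let

$$\mathcal C=\Big\{w\ge0:\sum_iw_i\tau(i)\le0\Big\},\qquad \Lambda=\{\lambda\in\mathbb R_+^r:\lambda\cdot\tau(i)\ge-1\ \text{for all }i\}.$$

For every $I\ge0$ there is $\lambda\in\Lambda$ with $\operatorname{dist}(I,\mathcal C)\le\sum_iI_i\min\{1,\lambda\cdot\tau(i)\}$.

*Proof.* By norm duality, the distance equals $\langle a,I\rangle$ for a vector $a$ with entries in $[-1,1]$ that is nonpositive on $\mathcal C$. By Farkas' lemma, $a_i\le\lambda\cdot\tau(i)$ for some $\lambda\ge0$ and all $i$. Hence $\lambda\in\Lambda$ and $a_i\le\min\{1,\lambda\cdot\tau(i)\}$. ∎

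We also use that, for $w\neq0$,

$$\Big\|\tfrac{\|I\|}{\|w\|}w-I\Big\|\le2\|w-I\|.\tag{1}$$

### A. Known Rewards

Let $\mathcal A$ consist of the actions chosen on a set of forecasts with nonempty interior in the simplex. For $m\in\mathcal A$ put

$$\tau_m(d)=\big(f_{m'}(d)-f_m(d)\big)_{m'\in\mathcal A\setminus\{m\}},$$

and let $\mathcal C_m$ and $\Lambda_m$ be the corresponding sets of Lemma 2.

**Algorithm 1** (parameters $\eta\le1/2$ and $B\ge2$). Initialize a distribution $Q_m\in\mathcal C_m$ for each $m\in\mathcal A$. In every round:

1. Let $\bar\lambda_m$ be the mean of $\lambda\in\Lambda_m$ under the density proportional to $\prod_d(1+\eta\lambda\cdot\tau_m(d))^{(B-1)Q_m(d)}$.
2. Let $x$ be a stationary distribution of the continuous-time chain on $\mathcal A$ that jumps from $m$ to $m'$ at rate $\bar\lambda_m(m')$.
3. Draw $m\sim x$. Issue a forecast that induces $m$ and lies within $2\operatorname{dist}(Q_m,\mathcal C_m)+1/T$ of $Q_m$.
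4. For this $m$ only, set $Q_m\leftarrow Q_m+(\delta_{d_t}-Q_m)/B$.

**Theorem 1.** Consider a best-responding user with known real rewards. If $T\ge CM^2\epsilon^{-3}\ln T$, then Algorithm 1 with suitable parameters achieves $\mathbb E\,\widehat{\mathrm{Cal}}_T\le\epsilon T$, for every $D$ and every strategy of nature.

*Proof.* See Appendix VI-A.

### B. Unknown Rewards

We use *blocks* $0,1,\dots,J$ of $L$ consecutive rounds each. The remaining rounds are available as *probes*, in which a forecast is issued only to observe the response.

Let $Y_i$ be the empirical distribution of the outcomes in block $i$. After block $j$, a nonzero weight vector $w\in\mathbb R_+^{j+1}$ represents the forecast $P(w)=\sum_iw_iY_i/\|w\|$. Weight vectors are padded with zeros as blocks are added.

**Assumption 1.** When block $i$ ends, a score vector $s_i\in\{0,\dots,Z\}^M$ is fixed. The response $\mathrm{BR}(w)$ is the least $m$ maximizing $\sum_iw_is_i(m)$. The forecaster knows $Z$ but not the scores.

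A best-responding user with $b$-bit rewards satisfies this with $s_i(m)=2^bL\langle f_m,Y_i\rangle$ and $Z=2^bT$.

Fix $\gamma\le1/2$ with $1/\gamma$ an integer, and set

$$h=\Big\lceil\log_2\frac{7Z^2}{\gamma}\Big\rceil,\quad H=\Big\lceil\frac{2\ln M}{\gamma^2}\Big\rceil,\quad R=\frac{M^3h}{\gamma^2},\quad n=HR,\quad J=\frac{M^2n}{\gamma},\quad L=\Big\lfloor\frac{(1-\gamma)T}{J+1}\Big\rfloor.$$

Blocks $1,\dots,J$ are divided into *phases* of $n$ blocks. Each phase consists of $R$ *windows* of $H$ blocks.

*1) Learning the response regions.* After block $j$, a *constraint of $m$* is a positive multiple of a nonzero vector $(s_i(m')-s_i(m))_{i\le j}$. The forecaster keeps a nonempty set $\mathcal A$ of *active* actions. For each of them it keeps a set $G_m$ of constraints of $m$ and an *anchor* $v_m$ with $\mathrm{BR}(v_m)=m$. Put

$$\tau_m(i)=(g_i)_{g\in G_m},\qquad\mathcal C_m(j)=\{w\in\mathbb R_+^{j+1}:g\cdot w\le0\ \text{for all }g\in G_m\}.$$

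A *revision* is the activation of an action, the removal of an action, or the addition of a constraint.

**Lemma 3.** After one initial probe, the following operations can be implemented.

- **Extend**, called after each block, uses at most $M^2h$ probes. Each active action is either replaced by a new one, or has all its stored constraints extended by the new coordinate.
- **Identify**$(w)$ uses one probe. It returns an action all of whose constraints are nonpositive at $w$, and activates it if necessary.
- **Certify**$(m,w)$, for $w\in\mathcal C_m(j)$, has two possible results. Either it returns, with one probe, a vector $w'$ arbitrarily close to $w$ with $\mathrm{BR}(w')=m$. Or it adds a constraint to $G_m$, with at most $(J+1)h$ further probes.

There are at most $2M^2$ revisions in total, and always $|G_m|\le M-1$. All stored coordinates lie in $\mathcal R=\{p/q:p,q\in\mathbb Z,\ |p|\le Z,\ 1\le q\le Z\}$.

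*Proof.* See Appendix VI-B.

*2) Choosing the action frequencies.* A *test* for $m$ is a function on $\mathcal R^{G_m}$ obtained, for some $\lambda\ge0$, by clipping $\lambda\cdot\tau$ to $[-1,1]$ and rounding down to a multiple of $\gamma$. There are finitely many tests. We write $\ell(i)$ for $\ell(\tau_m(i))$.

A test is *valid* after block $j$ if $\sum_{i\le j}w_i\ell(i)\le0$ for all $w\in\mathcal C_m(j)$. The zero test is always valid. Between revisions, an invalid test stays invalid.

*3) Issuing the forecasts.* Each action has a queue of forecasts that induce it, and each entry of the queue has a mass. When an action is first activated, its anchor becomes its *fallback* forecast and enters the queue with mass $n$.

To *play* a distribution $x_i$ on actions in block $i$, remove mass $x_i(m)$ from the front of queue $m$, for every $m$. The removed masses form a distribution over forecasts. Use this distribution in each round of the block.

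**Algorithm 2.** Forecast arbitrarily in block $0$ and in any rounds left over at the end. In each phase:

1. At the start of each window, put $\Gamma_m(\ell)=H^{-1}\sum_ix_i(m)\ell(i)$, summed over the earlier blocks of the phase. Let $\pi_m(\ell)\propto e^{\gamma\Gamma_m(\ell)}$ on the valid tests, and let $\bar\ell_m=\sum_\ell\pi_m(\ell)\ell$.
2. Within the window, choose $x_i$ by a fresh run of exponential weights on $\mathcal A$ with losses $\bar\ell_m(i)$. Play $x_i$ and call Extend, which reveals these losses.
3. After each window, call Identify on its indicator vector.
4. At the end of the phase, let $I_m$ have coordinate $x_i(m)$ on the blocks of the phase and zero elsewhere. For each $m\in\mathcal A$, call Certify on a nearest point of $\mathcal C_m(j)$ to $I_m$, with tolerance $\gamma n/M$. If all calls return vectors, append each returned forecast to its queue with mass $\|I_m\|$.
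5. As soon as a revision occurs, the phase is *spoiled*. Play arbitrary distributions on active actions in its remaining blocks, still calling Extend. In place of step 4, append the fallback of each $m$ with mass $\|I_m\|$.

No queue runs out, because each holds mass $n$ at the start of a phase or at its creation.

**Lemma 4.** In a phase that is not spoiled and ends with block $j$, we have $\sum_{m\in\mathcal A}\operatorname{dist}(I_m,\mathcal C_m(j))\le4\gamma n$.

*Proof.* See Appendix VI-C.

**Theorem 2.** Under Assumption 1, if $T\ge6M^2hJ/\gamma$, then Algorithm 2 achieves $\mathrm{Cal}_T\le21\gamma T$ on every path of play. In particular, for every $D$ and every best-responding user with unknown $b$-bit rewards, $\mathrm{Cal}_T\le\epsilon T$ is achieved whenever

$$T\ge C\,M^7\epsilon^{-6}(b+\ln T)^2\ln M.$$

*Proof.* See Appendix VI-D.

### C. Arbitrary Decision Rules

A *decision rule* is any map $\rho$ from forecasts to distributions on $[M]$. The user draws $m_t\sim\rho(P_t)$ with fresh randomness.

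**Theorem 3.** If $T\ge(M/\epsilon)^{CM}$, there is a forecaster that achieves $\mathbb E\,\mathrm{Cal}_T\le\epsilon T$ for every $D$, every unknown decision rule and every strategy of nature.

*Proof.* See Appendix VI-E.

### D. Limits of Dimension-Free Calibration

**Theorem 4.** Let $D\ge T^2$. There are $N=O(\ln^4T)$ best-responding users, each with two actions and $O(\ln\ln 3T)$-bit rewards, and a random outcome sequence with the following property. Any forecaster that gives all of them the same forecasts, even if it knows their rewards, satisfies

$$\frac1N\sum_{u=1}^N\mathbb E\,\mathrm{Cal}_T(u)\ge\frac{T}{32\ln(2\pi T)}-\frac12,$$

where $\mathrm{Cal}_T(u)$ is the error for user $u$.

*Proof.* See Appendix VI-F.

**Remark 2.** Thus a forecast shared by $O(\epsilon^{-4})$ users can have average error above $\epsilon T$ at $T=e^{\Omega(1/\epsilon)}$. Two further consequences follow.

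- A forecaster that uses neither rewards nor actions treats all users alike, so it fails for one of them. Theorem 2 therefore needs its action feedback.
- Consider the rule that picks a uniform user $u$ and outputs $u$ together with its action. It has $2N$ actions, and its error is the average above. Theorem 3 therefore cannot be made polynomial.

## IV. Bandit Game

### A. Selection Strategy

The BS runs an independent copy of Algorithm 2 for each user, with $Z=1/\gamma$. The outcome for a user is the profile of the others. In each round the BS privately sends the user its weight vector and tells it which block, if any, the round belongs to. Alternatively, the BS broadcasts all choices as in [1], and each user runs its own copy.

The user's *intended* channel is $\mathrm{BR}(w)$, or an arbitrary channel in block $0$. Outside blocks it always plays this channel. Inside blocks it instead explores a uniformly random channel with probability $\gamma$.

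After block $i$, let $\hat f_i(m)$ be $M/(\gamma L)$ times the total reward obtained in that block while exploring $m$. The user fixes the scores

$$s_i(m)=\big\lfloor\min\{1,\hat f_i(m)\}/\gamma\big\rfloor.$$

No regression over joint profiles is needed.

### B. Convergence

**Theorem 5.** Let $\beta\in(0,1)$, $\gamma=1/\lceil29/\epsilon\rceil$, and

$$T\ge C\,M^7\epsilon^{-8}\ln^3\frac{KM}{\epsilon\beta}.$$

For arbitrary mean rewards in $[0,1]$, every user's forecasts satisfy $\mathrm{Cal}_T\le\epsilon T$ with respect to its intended channels. With probability at least $1-\beta$, the empirical distribution of play is an $\epsilon$-correlated equilibrium.

*Proof.* See Appendix VI-G.

### C. Notes on the Convergence Rate

The table compares sufficient numbers of rounds for decision calibration in total variation, where $D=M^{K-1}$ in the game.

| Forecaster | Information about the user | Rounds |
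|---|---|---|
| [3], as used in [1] | none | $\epsilon^{-O(D)}$ |
| [6] | none | $D^{O(1/\epsilon)}$ |
| Euclidean approachability | rewards | $O(MD/\epsilon^2)$ |
| Theorem 1 | rewards | $\tilde O(M^2/\epsilon^3)$ |
| Theorem 2 | actions of a best responder | $\tilde O(M^7b^2/\epsilon^6)$ |
| Theorem 3 | actions under any rule | $(M/\epsilon)^{O(M)}$ |

The first two rows give the stronger property of full calibration. If equilibrium is the only goal, direct swap-regret minimization [23] is faster than Theorem 5, but it supplies no forecasts.

## V. Conclusion and Remarks

The number of rounds needed for decision calibration in total variation is bounded in terms of the user's actions, however many outcomes there are. For a best-responding user the bound is polynomial, and observing the user's actions can replace knowledge of its rewards.

Our bounds count rounds, and we make no claim of computational efficiency. The optimal exponents remain open. So does the existence of a polynomial bound for all deterministic decision rules.

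## VI. Appendix

### A. Proof of Theorem 1

*The algorithm is well defined.* Forecasts of full support at which distinct functions $f_m$ have distinct expectations form a dense open set. On this set the response is locally constant, so it belongs to $\mathcal A$. By continuity, $\max_m\langle f_m,P\rangle$ is attained in $\mathcal A$ for every $P$.

Each $m\in\mathcal A$ is the response to some $P_m^\circ$ in that set, and every coordinate of $\sum_dP_m^\circ(d)\tau_m(d)$ is negative. Hence $\Lambda_m$ is compact. It contains all small $\lambda\ge0$, so it has positive volume. (If $|\mathcal A|=1$, it is a point, and averages are evaluations at that point.)

Mixing a distribution in $\mathcal C_m$ with any positive amount of $P_m^\circ$ gives a forecast that induces $m$. By (1), step 3 is therefore possible. If the nearest point of $\mathcal C_m$ is zero, any forecast inducing $m$ will do.

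*The potential.* Put $\eta=\epsilon/9$, $A=(M+1)\ln T$ and $B=\lceil A/\eta^2\rceil$. The hypothesis gives $MB\le\eta T$. With $\lambda$ uniform on $\Lambda_m$, define

$$\Psi_m(I)=\ln\mathbb E_\lambda\prod_d(1+\eta\lambda\cdot\tau_m(d))^{I(d)}.$$

Initially $\Psi_m(BQ_m)\le0$, since $Q_m\in\mathcal C_m$ and $\ln(1+s)\le s$.

Fix $\lambda^*\in\Lambda_m$. The set $(1-1/B)\lambda^*+\Lambda_m/B\subseteq\Lambda_m$ has relative volume at least $B^{-(M-1)}$. On it,

$$1+\eta\lambda\cdot\tau_m\ge(1-1/B)(1+\eta\lambda^*\cdot\tau_m).$$

Since $(1-1/B)^B\ge1/4\ge B^{-2}$, every distribution $Q$ satisfies

$$\Psi_m(BQ)\ge B\sum_dQ(d)\ln(1+\eta\lambda^*\cdot\tau_m(d))-A.$$

Taking $\lambda^*=0$ gives $\Psi_m(BQ)\ge-A$. Now take $\lambda^*$ from Lemma 2, and use $\ln(1+s)\ge s-s^2$ at $s=\eta\min\{1,\lambda^*\cdot\tau_m(d)\}$. This gives

$$\Psi_m(BQ)\ge\eta B\operatorname{dist}(Q,\mathcal C_m)-\eta^2B-A.\tag{2}$$

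*The drift.* By the definition of $\bar\lambda_m$ and Jensen's inequality,

$$\begin{aligned}\Psi_m((B-1)Q_m+\delta_d)&=\Psi_m((B-1)Q_m)+\ln(1+\eta\bar\lambda_m\cdot\tau_m(d))\\&\le(1-1/B)\Psi_m(BQ_m)+\eta\bar\lambda_m\cdot\tau_m(d).\end{aligned}$$

Stationarity gives, for every $d$,

$$\sum_mx(m)\,\bar\lambda_m\cdot\tau_m(d)=\sum_{m\ne m'}x(m)\bar\lambda_m(m')\big(f_{m'}(d)-f_m(d)\big)=0.$$

Let $Q^{(t)}$ be the value of $Q_{m_t}$ before the update in round $t$. Summing the expected increments of $\sum_m\Psi_m(BQ_m)$ yields

$$\mathbb E\sum_t\Psi_{m_t}(BQ^{(t)})/B\le MA.$$

By (2),

$$\mathbb E\sum_t\operatorname{dist}(Q^{(t)},\mathcal C_{m_t})\le\frac{MA}\eta+\eta T+\frac{AT}{\eta B}\le3\eta T.$$

Finally, $\sum_{t:m_t=m}(\delta_{d_t}-Q^{(t)})$ is $B$ times the total change in $Q_m$, so its norm is at most $2B$. Therefore

$$\mathbb E\,\widehat{\mathrm{Cal}}_T\le2MB+6\eta T+1\le9\eta T.\qquad∎$$

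### B. Proof of Lemma 3

After block $j$, a *candidate* is a nonzero integer vector in $[-Z,Z]^{j+1}$. Every constraint is a positive multiple of a candidate.

A weight vector is *generic* if it is strictly positive and lies on no hyperplane orthogonal to a candidate. A pair of generic vectors is *generic* if no point of the segment between them lies on two distinct such hyperplanes. Given a generic $v$, the positive vectors $w$ for which $(v,w)$ is not generic lie in finitely many proper subspaces. So the forecaster can obtain genericity by arbitrarily small perturbations, without probes.

Two actions are *twins* if their scores have agreed in all blocks so far. Suppose $v$ is generic and $\mathrm{BR}(v)=m$. Then $m$ is the least action in its twin class, and all its constraints are negative at $v$. The response is $m$ wherever all these constraints are negative, and it is not $m$ wherever one is positive.

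*Finding a constraint.* Let $(v,w)$ be generic with $\mathrm{BR}(v)=m\ne\mathrm{BR}(w)$. Moving from $v$ to $w$, consider the first point at which a constraint of $m$ vanishes. That constraint is unique up to positive scaling, and it is positive at $w$. Call it the *exit constraint*.

A probe at any other point of the segment shows on which side the exit lies. Suppose the exit constraint is known to be proportional to one of $N$ candidates. Binary search over their crossing points then finds it with $\lceil\log_2N\rceil$ probes.

All anchors are kept generic. With each $g\in G_m$ we store a vector $w_g$ such that $g$ is the exit constraint of the generic pair $(v_m,w_g)$. A newly activated action has $G_m=\emptyset$. The initial probe, after block $0$, activates the response to $w=(1)$.

*Identify.* Probe a generic $w'$ so close to $w$ that every candidate that is nonzero at $w$ keeps its sign. The constraints of $\mathrm{BR}(w')$ are negative at $w'$, hence nonpositive at $w$. If this action is inactive, activate it with anchor $w'$.

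*Certify.* Add a small multiple of $v_m$ to $w$ and perturb. This gives $w'$ such that $(v_m,w')$ is generic and all members of $G_m$ are negative at $w'$. Probe $w'$.

If the response is not $m$, find the exit constraint among the at most $(2Z+1)^{J+1}$ candidates. Scale it so that some coordinate is $\pm1$, and store it. It is positive at $w'$, so it is not a positive multiple of a stored constraint. Hence $|G_m|\le M-1$.

*Extend.* For each active $m$, replace $v_m$ and the vectors $w_g$ by vectors $v'$ and $w'_g$ near $(v_m,0)$ and $(w_g,0)$ that form generic pairs. Call the old coordinates of a candidate its *restriction*. By continuity, the new vectors can be chosen so close that:

- every candidate with a nonzero restriction keeps its signs at the endpoints;
- candidates whose restrictions define distinct hyperplanes are crossed in the same order as before.

Probe $v'$. If $\mathrm{BR}(v')\ne m$, the response is a former twin of $m$, because all other actions remain strictly worse at $v'$. So the twin class of $m$ has split. Replace $m$ by this response, with anchor $v'$.

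Suppose instead that $\mathrm{BR}(v')=m$. A constraint of $m$ with zero restriction is negative at $v'$, hence on all positive vectors. The other constraints keep their signs and their order. Therefore $(v',w'_g)$ has an exit constraint, and its restriction is a positive multiple of $g$.

At most $Z(2Z+1)\le2^h$ candidates have such a restriction, so $h$ probes find it. Scale it to agree with $g$. This takes at most $M(1+(M-1)h)\le M^2h$ probes in all. One coordinate of each stored constraint remains $\pm1$, so all its coordinates lie in $\mathcal R$.

*Counting revisions.* Active actions lie in distinct twin classes, and each removal splits a class. There are thus at most $M-1$ removals and $2M-1$ activations. Each activation is followed by at most $M-1$ additions. The total is at most $(M-1)+(2M-1)M<2M^2$. ∎

### C. Proof of Lemma 4

*The number of tests.* Let $r=|G_m|<M$. A test is determined by the signs of the affine functions $\lambda\mapsto\lambda\cdot\tau-a$, for $\tau\in\mathcal R^r$ and $a\in\gamma\mathbb Z\cap[-1,1]$. There are $N\le(2/\gamma+1)(3Z^2)^r$ such functions.

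Any $N$ affine functions on $\mathbb R^r$ have at most $(2N+1)^r$ sign patterns. This follows from the recursion $F(N,r)\le F(N-1,r)+2F(N-1,r-1)$. Since $2N+1\le2^{hM}$, each action has at most $e^{M^2h}$ tests. The potential

$$\Phi=\sum_{m\in\mathcal A}\ln\sum_{\ell\text{ valid}}e^{\gamma\Gamma_m(\ell)}$$

therefore starts the phase at no more than $M^3h=\gamma^2R$.

*One window.* Fix a window $W$. Let $\kappa_m$ be the $\pi_m$-mass of the tests that become invalid during $W$, and let $\kappa=\max_m\kappa_m$. Let $\tilde\ell_m=\sum\pi_m(\ell)\ell$, summed over the tests still valid after $W$. Then $|\tilde\ell_m-\bar\ell_m|\le\kappa$.

Let $m^*$ be the action returned by Identify. It is already active, since the phase is not spoiled. The indicator of $W$ lies in its cone, so validity gives $\sum_{i\in W}\tilde\ell_{m^*}(i)\le0$.

Exponential weights has regret at most $\sqrt{2H\ln M}\le\gamma H$ for losses in $[-1,1]$ [24, Theorem 2.2]. Comparing with $m^*$,

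$$\frac1H\sum_{i\in W}\sum_mx_i(m)\tilde\ell_m(i)\le\gamma+2\kappa.\tag{3}$$

The increment of $\Gamma_m(\ell)$ has modulus at most $\bar x_m=H^{-1}\sum_{i\in W}x_i(m)$, and $\sum_m\bar x_m=1$. Use $e^s\le1+s+s^2$ for $|s|\le1$, then $\ln y\le y-1$, then (3). The increment of $\Phi$ is at most

$$-\sum_m\kappa_m+\gamma(\gamma+2\kappa)+\gamma^2\le2\gamma^2.$$

*The end of the phase.* After $R$ windows, $\Phi\le3\gamma^2R$. Any choice of tests $\ell_m$ that are valid at that time therefore satisfies

$$\sum_m\langle\ell_m,I_m\rangle=H\sum_m\Gamma_m(\ell_m)\le3\gamma n.$$

For each $m$, take $\lambda$ from Lemma 2, applied to $I_m$ and $\mathcal C_m(j)$, and let $\ell_m$ be its test. Since $\lambda\cdot\tau_m(i)\ge-1$ for all $i\le j$,

$$\min\{1,\lambda\cdot\tau_m(i)\}-\gamma\le\ell_m(i)\le\lambda\cdot\tau_m(i).$$

The upper bound shows that $\ell_m$ is valid. The lower bound gives $\operatorname{dist}(I_m,\mathcal C_m(j))\le\langle\ell_m,I_m\rangle+\gamma\|I_m\|$. Summing over $m$ proves the lemma. ∎

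### D. Proof of Theorem 2

By Lemma 3, the number of probes is at most

$$1+M^2hJ+2M^2(J+1)h+(J/n)(R+M)\le6M^2hJ\le\gamma T.$$

So the algorithm fits within the horizon. At most $\gamma T+(J+1)+L\le3\gamma T$ rounds lie outside blocks $1,\dots,J$. They contribute at most $6\gamma T$ to the error.

View everything ever placed in queue $m$ as a step function $q_m$ from $[0,X_m+n)$ to forecasts, where $X_m=\sum_ix_i(m)$. All its values induce $m$. Blocks $1,\dots,J$ therefore contribute the vector

$$L\Big(\int_0^{X_m}q_m-\sum_ix_i(m)Y_i\Big)$$

to the term of action $m$ in Definition 1.

Shifting the range of integration to $[n,X_m+n)$ changes the integral by at most $2n$ in norm. The shifted integral is the sum over phases of $\|I_m\|$ times the appended forecast.

Consider a phase that is not spoiled, and let $w'_m$ be its certified vectors. The map $w\mapsto\sum_iw_iY_i$ does not increase norms. By (1) and Lemma 4,

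$$\sum_m\Big\|\,\|I_m\|P(w'_m)-\sum_i(I_m)_iY_i\Big\|\le2\sum_m\|w'_m-I_m\|\le10\gamma n.$$

For a spoiled phase the corresponding sum is at most $2n$, and there are at most $2M^2$ spoiled phases. Since $M^2n=\gamma J$,

$$\mathrm{Cal}_T\le6\gamma T+L\,(10\gamma J+4M^2n+2Mn)\le21\gamma T.$$

For the second statement, take $\gamma=1/\lceil21/\epsilon\rceil$ and $Z=2^bT$. Then $h=O(b+\ln T)$ and $6M^2hJ/\gamma=O(M^7h^2\gamma^{-6}\ln M)$. ∎

### E. Proof of Theorem 3

For $x\in[0,1]^M$, round each coordinate independently and without bias to an adjacent multiple of $1/N$. Let $\varphi^N(x)$ be the resulting distribution on $V_N=\{0,1/N,\dots,1\}^M$. It is supported within distance $M/N$ of $x$, and

$$\|\varphi^N(x)-\varphi^N(x')\|\le2N\|x-x'\|.$$

Take $N=\lceil9M/\epsilon\rceil$, $V=V_N$ and $U=V_{N^2}$. Store an arbitrary initial forecast $Q_v$ for each $v\in V$, and put $F(x)=\sum_v\varphi^N_v(x)Q_v$. Let $s=N^2|U|$, $J=N|V|$ and $L=\lfloor T/J\rfloor-s|U|$. Repeat the following $J$ times.

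1. For each $u\in U$, issue $F(u)$ in $s$ probes. Let $\hat\rho(u)$ be the empirical distribution of the responses.
2. By Brouwer's theorem, choose $x$ with $x=\sum_u\varphi^{N^2}_u(x)\hat\rho(u)$.
3. For a block of $L$ rounds, issue $F(u)$ with $u\sim\varphi^{N^2}(x)$. Let $Y$ be the empirical distribution of the outcomes.
4. Set $Q_v\leftarrow Q_v+\varphi^N_v(x)(Y-Q_v)$ for all $v$.

The hypothesis gives $T\ge NJ(s|U|+1)$. So at most $T/N$ rounds lie outside blocks, and they contribute at most $2T/N$.

A block contributes to action $m$ the vector

$$L\sum_u\varphi^{N^2}_u(x)\,\rho_m(F(u))\,(F(u)-Y).$$

We make three replacements. Each has expected cost at most $2ML/N$, summed over $m$.

First, replace $F(u)-Y$ by $F(x)-Y$, using $\|F(u)-F(x)\|\le2M/N$.

Second, replace $\rho(F(u))$ by $\hat\rho(u)$. Each estimate has mean squared $\ell_1$ error at most $M/s$. The largest error thus has mean at most $\sqrt{M|U|/s}\le M/N$. By the fixed-point equation, the vector becomes

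$$L\sum_v\varphi_v^N(x)\,x_m\,(Q_v-Y).$$

Third, replace $x_m$ by $v_m$, using $\|x-v\|\le M/N$. By step 4, the result is

$$L\sum_vv_m\,(Q_v^{\rm old}-Q_v^{\rm new}).$$

This telescopes over blocks, with total norm at most $2M|V|L\le2MT/N$ after summing over $m$. Altogether,

$$\mathbb E\,\mathrm{Cal}_T\le(8M+2)T/N\le\epsilon T.\qquad∎$$

### F. Proof of Theorem 4

*Frequencies.* Put $\kappa=1/(4\ln(2\pi T))$. Draw $\omega$ from $[1/(2T),\pi]$ with density $1/(\omega\ln(2\pi T))$. The sine integral satisfies $\mathrm{Si}(y)\ge1$ for $y\ge\pi$, and $\mathrm{Si}(y)\le y$ for $y\ge0$. Hence, for $1\le k\le T$,

$$\mathbb E\sin(\omega k)=\frac{\mathrm{Si}(\pi k)-\mathrm{Si}(k/(2T))}{\ln(2\pi T)}\ge2\kappa.$$

By Hoeffding's inequality and a union bound, there are $r=\lceil2\kappa^{-2}\ln(2T)\rceil$ frequencies such that

$$S(k):=\frac1r\sum_{i=1}^r\sin(\omega_ik)\ge\kappa\qquad(1\le k\le T).$$

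*Outcomes and users.* Identify $T^2$ outcomes with the pairs $(s,a)\in[T]^2$, and write $s(d)$ for the first coordinate. Put $s(d)=1$ for any remaining outcomes. Let $d_t=(t,a_t)$, with $a_t$ independent and uniform.

Let $q$ be the least power of two with $q\ge32/\kappa$. A user is specified by an index $i\le r$, a threshold $\theta\in\{1/q,2/q,\dots,1\}$, and one of the two pairs of functions

$$(F,G)=\big(\cos\omega_is(\cdot),\ \sin\omega_is(\cdot)\big)\quad\text{or}\quad\big(\sin\omega_is(\cdot),\ -\cos\omega_is(\cdot)\big).$$

Its first action pays $(1+F)/2$, rounded down to a multiple of $1/q$. Its second action pays $\theta$. There are $2rq=O(\ln^4T)$ users.

*The error.* Write $F(P)=\langle F,P\rangle$, and likewise for $G$. Let $\sigma(P)$ be $1$ if the user takes the first action and $-1$ otherwise. Since $|G|\le1$,

$$\mathrm{Cal}_T(u)\ge\sum_t\mathbb E_t\big[\sigma(P_t)(G(d_t)-G(P_t))\big].$$

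The average of $\sigma(P)$ over $\theta$ is within $4/q$ of $F(P)$. On averaging over the two pairs, the products $F(P)G(P)$ cancel. So the average expected error $\mathcal E$ satisfies

$$\mathcal E\ge\frac12\,\mathbb E\sum_t\sum_dP_t(d)\,S(t-s(d))-\frac{\kappa T}4.\tag{4}$$

Let $O=\mathbb E\sum_tP_t(\mathfrak D\setminus\{d_1,\dots,d_{t-1}\})$. The total forecast mass on outcomes that never occur is at most $\mathrm{Cal}_T(u)$, for every $u$. The forecast $P_t$ is independent of $a_t,\dots,a_T$, so its expected mass on $\{d_t,\dots,d_T\}$ is at most $1/T$. Hence $O\le\mathcal E+1$.

We have $S(t-s(d))\ge\kappa$ on past outcomes, and $S\ge-1$ everywhere. By (4),

$$\mathcal E\ge\tfrac12(\kappa T-2O)-\tfrac14\kappa T\ge\tfrac14\kappa T-\mathcal E-1.$$

Thus $\mathcal E\ge\kappa T/8-1/2$. ∎

### G. Proof of Theorem 5

Here $h=O(\ln(1/\gamma))$ and $J=O(M^5h\gamma^{-5}\ln M)$. The hypothesis therefore implies

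$$T\ge\frac{6M^2hJ}{\gamma},\qquad L\ge\frac{3M}{\gamma^3}\ln\frac{4KM(J+1)}\beta,\qquad T\ge\frac2{\gamma^2}\ln\frac{2KM^M}\beta.$$

Given the past, the users' draws are independent, so each user faces the model of Section II-B. Its scores satisfy Assumption 1, and it plays its intended channel in every probe. Algorithm 2 uses no other responses of that user. Theorem 2 thus gives $\mathrm{Cal}_T\le21\gamma T$ for the intended channels.

The quantity $L(\hat f_i(m)-\langle f_m,Y_i\rangle)$ is a sum of $L$ martingale differences. Each has modulus and conditional variance at most $M/\gamma$. Freedman's inequality [25] gives

$$\Pr\big(|\hat f_i(m)-\langle f_m,Y_i\rangle|>\gamma\big)\le2\exp\Big(-\frac{\gamma^2L^2}{2(LM/\gamma+LM/3)}\Big)\le2e^{-\gamma^3L/(3M)}.$$

So with probability at least $1-\beta/2$, we have $|\gamma s_i(m)-\langle f_m,Y_i\rangle|\le2\gamma$ for all users, blocks and channels. On this event, every intended channel after block $0$ is within $4\gamma$ of optimal under its forecast.

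Block $0$ has at most $\gamma T$ rounds. By the argument of Lemma 1, the summed conditional gain of any map $\phi$ over the intended channels is at most $26\gamma T$. Exploration changes this by at most $2\gamma T$.

By the Azuma–Hoeffding inequality, the realized gain exceeds the summed conditional gain by more than $\gamma T$ with probability at most $e^{-\gamma^2T/2}$. Take a union bound over the $KM^M$ pairs of a user and a map. With probability at least $1-\beta$, every realized gain is at most $29\gamma T\le\epsilon T$. ∎
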